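# Sharp Cutoffs for Revealing Metrics under Log-Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who knows of a metric correlated with their cost can offer it to the principal who prices their work. Wang, Jordan, Ligett and McAfee showed, under regularity conditions, that the agent reveals an exact cost threshold if it is high enough and conceals it if it is low enough. We determine how high and how low, and we extend the comparison to arbitrary metrics. Suppose the cost has a log-concave density and the price under concealment leaves some tasks undone. Then a metric can hurt the agent only to the extent that it distinguishes among costs below that price. It can help only to the extent that it distinguishes among costs above an explicit lower level. Both levels are exact for every such distribution. Among exact thresholds, a single cutoff separates concealment from revelation. The agent conceals every threshold that flags a positive fraction at most $\kappa\approx0.697$ of the tasks completed under concealment, and $\kappa$ is optimal. We also identify the thresholds for which some garbling beats both concealment and revelation.

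## 1 Introduction

*"The squeaky wheel gets the grease." – Proverb*

A courier knows which buildings take longest to enter. A hospital knows which entries in a patient record predict an expensive stay. The platform or regulator that pays them may be able to measure these things, yet not know that they matter. Whether such a metric enters the contract then depends on whether the evaluated party wants it there.

Wang, Jordan, Ligett and McAfee (2025), henceforth WJLM, model this decision as an agency game. Their two main theorems concern the metric $X^t$ that reports whether the agent's cost is at most $t$. Under regularity conditions, the agent reveals $X^t$ when $t$ is high enough, provided costs are bounded and the principal's value lies in a certain window. The agent conceals $X^t$ when $t$ is near zero, provided the price elasticity of task completion is at least one. The suggested lesson is that agents volunteer metrics that single out hard tasks and withhold metrics that single out easy ones.

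These theorems leave two questions. *Which tasks count as easy?* The concealment theorem signs a derivative at $t=0$, so it gives no explicit range and does not exclude repeated reversals of preference. *Does the lesson survive noise?* A real metric may take many values and will misclassify some tasks.

We answer both questions for log-concave cost densities, a class that includes the uniform, exponential and truncated normal distributions. We assume that the concealed price $p^*$ leaves some tasks undone, since otherwise no metric can help the agent. The answers involve three cost levels $t_\circ<t^*<p^*$.

**Under these two assumptions, we make the following contributions.**

1. We bound the agent's gain and loss from an arbitrary metric. Concealment is weakly optimal for all metrics that do not distinguish among costs above $t$ exactly when $t\le t_\circ$. Revelation is weakly optimal for all metrics that do not distinguish among costs below $t$ exactly when $t\ge p^*$ (Theorem 1).
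2. We show that the preference over the metrics $X^t$ changes sign exactly once, at $t^*$ (Theorem 2).
3. We give optimal distribution-free lower bounds on the shares of completed tasks below $t_\circ$ and $t^*$ (Theorem 3).
4. For thresholds below both the principal's value and the maximum cost, we show that some garbling of $X^t$ beats both extremes exactly when $t>t_\circ$. We find an optimal garbling when $t\le p^*$ (Theorem 4).

We also strengthen both theorems of WJLM without log-concavity (Proposition 1), and show that their hypotheses alone imply neither a single cutoff nor robustness to noise (Proposition 2).

## 2 Related Work

*Metric elicitation.* The model, the threshold metrics and the question of garbling come from WJLM. Besides their two main theorems, they give sufficient conditions for concealing, revealing or garbling a binary metric, in terms of the conditional cost distributions. They also give examples in which randomized response beats both extremes.

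*Price discrimination.* As WJLM observe, the game is third-degree price discrimination with the agent as consumer. Bergemann, Brooks and Morris (2015) characterize the surplus attainable over all segmentations. Aguirre, Cowan and Vickers (2010) and Cowan (2012) sign the effects of a given segmentation through curvature and pass-through. Cummings et al. (2020) and Fallah et al. (2024) study segmentation under noise and privacy constraints.

The closest general result is that of Farboodi, Haghpanah and Shourideh (2025). Their Corollary 2 implies that information lowers consumer surplus when the demand curves are additive and multiplicative shifts of one curve with a log-concave density. It requires "partial inclusion": each type's optimal price must lie in every other type's support. Thresholds violate this condition, and the violation is what makes gains possible here. After a change of variables, our level $t_\circ$ is the expression in their corollary, evaluated at the uniform price.

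*Voluntary disclosure.* Glode, Opp and Zhang (2018) and Ali, Lewis and Vasserman (2023) show that coarse verifiable disclosure can benefit a party facing a monopolist. The observation that separating out unserved types hurts nobody, which we use for $t\ge p^*$, belongs to this literature. Our main work concerns $t<p^*$, where some types lose.

*Methods.* Our upper bound attaches a multiplier to the principal's first-order condition, as in the duality approach to persuasion of Kolotilin (2018), also used by Farboodi et al. Comparing a log-concave density with a tangent exponential is a standard device. See Bagnoli and Bergstrom (2005) for background on log-concavity.

## 3 The Agency Game

A principal has value $b$ for a task. The agent's cost $C\ge0$ has continuous distribution function $F$, with $F(b)>0$. A *metric* is a random variable $X$, with values in any measurable space, jointly distributed with $C$. Before learning $C$ or $X$, the agent decides whether to reveal the metric. If they do, the principal learns the joint distribution and may condition the price on $X$. The agent completes the task when the price is at least $C$.

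### 3.1 Prices and Utilities

Under concealment, a price $p$ gives the principal and the agent, respectively,
$$\Pi(p)=F(p)(b-p),\qquad V(p)=\mathbb E(p-C)^+=\int_0^pF(c)\,dc .$$
The principal chooses $p^*\in\arg\max\Pi$. Total welfare is $W=\Pi(p^*)+V(p^*)$.

Under revelation, the price $\rho(x)$ maximizes $\mathbb P(C\le p\mid X=x)(b-p)$. Our results hold for every measurable way of breaking ties. The agent's gain from revelation is
$$\Delta(X)=\mathbb E(\rho(X)-C)^+-V(p^*).$$
We write $X^t=\mathbf 1\{C\le t\}$ and $\Delta(t)=\Delta(X^t)$. A *garbling* of $X$ is a function of $X$ and of randomness independent of $(C,X)$.

## 4 Incentives for Revelation

Except in Section 4.3 and its proofs, we make two assumptions.

**Assumption 1 (Log-concave density).** $C$ has a log-concave density $f$, whose support has endpoints $0\le\underline C<\bar C\le\infty$.

We take $f$ continuous on its support. The price $p^*$ is then unique (Appendix A).

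**Assumption 2 (Some tasks go undone).** $p^*<\bar C$.

Let $\bar p=\min\{b,\bar C\}$, let $f'_+$ be the right derivative of $f$, and define
$$\sigma=\frac{F(p^*)f'_+(p^*)}{f(p^*)^2},\qquad t_\circ=p^*-\frac{b-p^*}{2-\sigma}.$$
Appendix A shows that $\sigma<1$ and $\underline C<t_\circ<p^*$. For smooth $f$, the gap $p^*-t_\circ$ is the principal's margin times the pass-through rate $dp^*/db$.

### 4.1 Arbitrary Metrics

We first measure how much a metric distinguishes among the costs in a given range.

**Definition 1 (Oscillation).** Let $S$ be an open interval with $\mathbb P(C\in S)>0$. Let $\bar r_x$ and $\underline r_x$ be the supremum and infimum of
$$\mathbb P(C\in J\mid X=x)\,/\,\mathbb P(C\in J)$$
over intervals $J\subseteq S$ of positive probability. The *oscillation* of $X$ on $S$ is $\operatorname{osc}_S(X)=\mathbb E[\bar r_X-\underline r_X]\in[0,\infty]$.

Rational endpoints for $J$ suffice, so these quantities are measurable. If $X$ takes finitely many values, then
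$$\operatorname{osc}_S(X)=\sum_x\operatorname*{ess\,sup}_{c\in S}\mathbb P(X=x\mid C=c)-\sum_x\operatorname*{ess\,inf}_{c\in S}\mathbb P(X=x\mid C=c).$$
The first sum is the exponential of the maximal leakage on $S$ (Issa, Wagner and Kamath, 2020). The second is the Doeblin coefficient (see Makur and Singh, 2023).

Call $X$ *flat above $t$* if $X$ and $C$ are independent given $C>t$, and *flat below $t$* if they are independent given $C\le t$. The oscillation on the corresponding interval is then zero. A metric that is flat above $t$ may carry any information about costs below $t$, including whether the cost is below $t$. Every garbling of $X^t$ is flat on both sides of $t$.

**Theorem 1 (Revelation incentives for arbitrary metrics).** *Under Assumptions 1 and 2, every metric $X$ satisfies*
$$-W\operatorname{osc}_{(0,p^*)}(X)\;\le\;\Delta(X)\;\le\;W\operatorname{osc}_{(t_\circ,\infty)}(X).$$
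*Moreover, for each $t\in(\underline C,\bar p)$:*

*(a) $\Delta(X)\le0$ for every $X$ that is flat above $t$ if and only if $t\le t_\circ$.*

*(b) $\Delta(X)\ge0$ for every $X$ that is flat below $t$ if and only if $t\ge p^*$.*

*Whenever the condition on $t$ fails, a binary garbling of $X^t$ is a counterexample.*

To see where $t_\circ$ comes from, take $f$ smooth and flag a small random sample of the tasks with $C\le t<p^*$. Their price falls from $p^*$ to $t$. The price of the other tasks rises, which is worth $(b-p^*)/(2-\sigma)$ to the agent per unit of flagged mass. The two effects balance at $t_\circ$. Part (a) says that this marginal comparison decides the matter for the whole class of metrics that are flat above $t$.

The bounds also apply to metrics that are flat nowhere. Their proofs give the following strict version of the WJLM theorems for noisy measurements.

**Corollary 1 (Noisy thresholds).** *Under Assumptions 1 and 2, let $\xi$ be Gaussian with any fixed positive variance and independent of $C$. For $t\in\mathbb R$ let $Z^t=\mathbf 1\{C+\xi\le t\}$. Then $\Delta(Z^t)<0$ for all sufficiently low $t$, and $\Delta(Z^t)>0$ for all sufficiently high $t$.*

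### 4.2 Threshold Metrics

For exact thresholds we can sign $\Delta$ everywhere. If $t\le\underline C$ or $t\ge\bar p$, then $\Delta(t)=0$.

**Theorem 2 (A single cutoff).** *Under Assumptions 1 and 2, there is $t^*\in(t_\circ,p^*)$ such that*
$$\Delta(t)<0\ \text{ on }(\underline C,t^*),\qquad\Delta(t^*)=0,\qquad\Delta(t)>0\ \text{ on }(t^*,\bar p).$$

The theorem needs no elasticity condition, no bound on costs and no positivity of $f$ at the endpoints. It also allows $b\le\bar C$.

We next locate the cutoffs. The function $1-e^{-x}+x\ln x$ is strictly convex on $(0,1]$, vanishes at $0$, is negative just above $0$, and is positive at $1$. Let $\omega$ be its unique root in $(0,1)$, and put $\kappa=\omega e^{\omega}\approx0.697$. Evaluating the function gives $0.445<\omega<0.447$, and hence $0.69<\kappa<0.70$.

**Theorem 3 (Location of the cutoffs).** *Under Assumptions 1 and 2,*
$$\frac{F(t_\circ)}{F(p^*)}>\frac1e,\qquad\kappa<\frac{F(t^*)}{F(p^*)}<1 .$$
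*None of the three constants can be improved.*

Concealment therefore reaches far beyond the easiest tasks. The agent withholds a threshold even if it flags two thirds of the tasks they currently complete.

### 4.3 Beyond Log-Concavity

By the *WJLM hypotheses* we mean all the hypotheses of their Theorems 1 and 2:

- $F$ is concave above $p^*$, and $F/f$ is strictly increasing.
- The elasticity $\eta=p^*f(p^*)/F(p^*)$ is at least $1$, and $f(0)>0$.
- Costs are bounded by $\bar C$, with $f(\bar C)>0$ and $\bar C<b<\bar C+1/f(\bar C)$.

These do not imply Assumption 1. The next result gives explicit ranges under weaker conditions than theirs.

**Proposition 1 (Explicit ranges).** *Let $F$ be continuous, and let $p^*$ be the unique maximizer of $\Pi$.*

*(a) If $t\ge p^*$ and $F(t)<F(b)$, then $\Delta(t)>0$.*

*(b) If $F$ is concave on $[p^*,\infty)$, then every $t<p^*$ with $F(t)>0$ satisfies*
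$$\Delta(t)<F(t)\Big(t-p^*+\frac{b-p^*}{2}\Big).$$

When $p^*$ satisfies the first-order condition, $b-p^*=p^*/\eta$. Part (b) then gives concealment up to $t=p^*(1-1/(2\eta))$. So $\eta>1/2$ can replace $\eta\ge1$, and Appendix D shows that $1/2$ cannot be lowered.

Theorems 1(a) and 2, however, need more than the WJLM hypotheses.

**Proposition 2 (Limits of the earlier hypotheses).** *Each of the following occurs in some instance satisfying the WJLM hypotheses.*

*(a) $\Delta(t)$ changes sign more than any prescribed number of times.*

*(b) For every $t\in(0,p^*)$, some binary garbling $Y$ of $X^t$ has $\Delta(Y)>0$.*

## 5 Incentives for Garbling

By Theorem 1, no garbling of $X^t$ beats concealment when $t\le t_\circ$. Above $t_\circ$, one-sided noise does. Let $Y^{t,\alpha}$ be the product of $X^t$ and an independent Bernoulli($\alpha$) variable. This metric flags each task with $C\le t$ with probability $\alpha$, and flags no other task.

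**Theorem 4 (One-sided garbling).** *Under Assumptions 1 and 2, let $t\in(t_\circ,\bar p)$.*

*(a) For some $\alpha\in(0,1)$, we have $\Delta(Y^{t,\alpha})>\max\{0,\Delta(t)\}$, and the principal strictly prefers $Y^{t,\alpha}$ to concealment.*

*(b) Suppose also that $t\le p^*$. Define*
$$\hat p=\arg\max_{p\in[t,\bar p]}\,(p-t)(b-p)^2f(p),\qquad\hat\alpha=\frac{F(\hat p)-f(\hat p)(b-\hat p)}{F(t)} .$$
*Then $\hat\alpha\in(0,1)$, and $Y^{t,\hat\alpha}$ maximizes $\Delta$ over all metrics that are flat above $t$.*

Together with Theorem 2, this shows that full revelation of $X^t$ is never the agent's best garbling for $t\in(\underline C,\bar p)$. It also gives a nonempty interval $(t_\circ,t^*)$ on which an agent who cannot garble conceals, while the option to garble makes both parties strictly better off.

## 6 Examples

*Uniform costs.* Let $C$ be uniform on $[0,1]$ and $0<b\le1$. Then $p^*=b/2$ and $t_\circ=b/4$. For $t\le p^*$ we have $\Delta(t)=t(5t-2b)/8$, so $t^*=2b/5$.

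| Threshold | Agent's ranking |
|---|---|
| $0<t\le b/4$ | no garbling beats concealment |
| $b/4<t<2b/5$ | some garbling $>$ concealment $>$ revelation |
| $2b/5<t<b$ | some garbling $>$ revelation $>$ concealment |

For $b/4<t\le b/2$, the optimal garbling in Theorem 4 has $\hat\alpha=(4t-b)/(3t)$ and gains $(4t-b)^2/24$.

*Exponential costs.* Let $f(c)=e^{-c}$. Costs are unbounded and $\eta=p^*/(e^{p^*}-1)<1$, so neither main theorem of WJLM applies. Theorems 1–4 apply for every $b>0$, with $t_\circ=p^*-\tanh(p^*/2)$.

## 7 Conclusions and Open Questions

For log-concave cost densities, the rule that agents reveal hard tasks and conceal easy ones has an exact form. If the noise may be arbitrary, "hard" means above $p^*$ and "easy" means below $t_\circ$. For exact thresholds, the two regions meet at $t^*$.

We do not know the best constants that could replace $W$ in Theorem 1, or whether Gaussian thresholds also have a single cutoff. We have not identified the optimal garbling for $t>p^*$.

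## References

- I. Aguirre, S. Cowan and J. Vickers. Monopoly price discrimination and demand curvature. *American Economic Review* 100(4), 2010.
- S. N. Ali, G. Lewis and S. Vasserman. Voluntary disclosure and personalized pricing. *Review of Economic Studies* 90(2), 2023.
- M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory* 26, 2005.
- D. Bergemann, B. Brooks and S. Morris. The limits of price discrimination. *American Economic Review* 105(3), 2015.
- S. Cowan. Third-degree price discrimination and consumer surplus. *Journal of Industrial Economics* 60(2), 2012.
- R. Cummings, N. Devanur, Z. Huang and X. Wang. Algorithmic price discrimination. *SODA*, 2020.
- A. Fallah, M. I. Jordan, A. Makhdoumi and A. Malekian. The limits of price discrimination under privacy constraints. arXiv:2402.08223, 2024.
- M. Farboodi, N. Haghpanah and A. Shourideh. Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641, version of February 2025.
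- V. Glode, C. Opp and X. Zhang. Voluntary disclosure in bilateral transactions. *Journal of Economic Theory* 175, 2018.
- I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory* 66(3), 2020.
- A. Kolotilin. Optimal information disclosure: A linear programming approach. *Theoretical Economics* 13(2), 2018.
- A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.
- S. Wang, M. I. Jordan, K. Ligett and R. P. McAfee. Relying on the metrics of evaluated agents. *ACM Web Conference*, 2025. arXiv:2402.14005.

## A Notation and Basic Facts

**Prices.** For $0\le z<F(b)$, choose $c_z\in[\underline C,\bar p)$ with $F(c_z)=z$. On $(c_z,\bar p)$, the derivative of $(F(p)-z)(b-p)$ has the sign of $b-p-(F(p)-z)/f(p)$. By log-concavity,
$$\frac{F(p)-z}{f(p)}=\int_0^{p-c_z}\frac{f(p-s)}{f(p)}\,ds$$
is nondecreasing in $p$. In particular, $m=F/f$ is nondecreasing.

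Hence on $[c_z,\bar p]$ the function $(F(p)-z)(b-p)$ rises strictly to its unique global maximizer $P(z)<b$, and then falls strictly. At $p=P(z)$,
$$0<F(p)-z\le f(p)(b-p),\qquad\text{with equality on the right if }p<\bar C. \tag{1}$$
Conversely, any $p\in(c_z,\bar p]$ giving equality on the right is $P(z)$. The function $P$ is nondecreasing, and it is continuous by the maximum theorem. We have $P(0)=p^*$, $m(p^*)=b-p^*$, and $P(z)>p^*$ for $z>0$.

**Thresholds.** Put $K_t(z)=\int_t^{P(z)}(F(c)-z)\,dc$. For $t\in(\underline C,\bar p)$, the two prices under $X^t$ are $\min\{t,p^*\}$ and $P(F(t))$. Thus
$$\Delta(t)=V(\min\{t,p^*\})-V(p^*)+K_t(F(t)). \tag{2}$$
For $t\le p^*$ this becomes
$$\Delta(t)=\int_{p^*}^{P(F(t))}\big(F(c)-F(t)\big)\,dc-F(t)(p^*-t). \tag{3}$$

**Normalized units.** We sometimes replace $c$ by $(c-p^*)/(b-p^*)$ and divide $F$ by $F(p^*)$. This divides utilities by $\Pi(p^*)$ and gives
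$$p^*=0,\qquad b=1,\qquad F(0)=f(0)=1,\qquad t_\circ=-1/(2-\sigma).$$
The right derivative of $\ln f$ at $0$ is then $\sigma$. So $f(c)e^{-\sigma c}$ is nondecreasing for $c\le0$ and nonincreasing for $c\ge0$, and $f(c)\le e^{\sigma c}$ everywhere. Since the support is bounded below, $\sigma\ge1$ would give $F(0)<1$. Hence $\sigma<1$.

**Lemma 1.** *For $s<2$ let $h(s)=\int_0^{1/(2-s)}e^{-sy}dy$. Then $h(s)<1$, and $h(s)<h(1)=1-1/e$ for $s<1$.*

*Proof.* With $a=1/(2-s)$,
$$h'(s)=a^2e^{-sa}\Big(1-\int_0^1ve^{sa(1-v)}dv\Big).$$
For $s\le1$ we have $sa\le1$, so the integral is at most $e-2<1$ and $h'(s)>0$. For $s\ge1$ we have $h(s)<1/s\le1$. ∎

In normalized units it follows that
$$F(t_\circ)\ge1-h(\sigma)>1/e. \tag{4}$$
In particular, $t_\circ>\underline C$.

## B Proofs from Sections 4.1 and 4.2

### B.1 Proofs of Theorem 1 and Corollary 1

For $\tau\in(\underline C,\bar p)$ and $p\in[\tau,\bar p]$, define
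$$A_\tau(p)=(p-\tau)(b-p)f(p),\qquad R_\tau(p)=(b-p)A_\tau(p),$$
$$H_\tau(p)=A_\tau(p)-\int_\tau^p(c-\tau)f(c)\,dc .$$
Integration by parts and (1) give, whenever $P(z)\ge\tau$,
$$K_\tau(z)\le H_\tau(P(z)),\qquad\text{with equality if equality holds in (1).} \tag{5}$$
Taking $z=0$ gives
$$H_\tau(p^*)=V(p^*)-V(\tau)\qquad\text{for }\tau\le p^*. \tag{6}$$

**Lemma 2.** *$R_\tau$ has a unique maximizer $\hat p(\tau)>\tau$. The function $H_\tau$ is strictly increasing before $\hat p(\tau)$ and strictly decreasing after it. Moreover, $\hat p(t_\circ)=p^*$, and $\hat p(\tau)>p^*$ for $\tau>t_\circ$.*

*Proof.* $R_\tau$ is continuous, vanishes at $\tau$, and is strictly log-concave on $(\tau,\bar p)$. The density is locally Lipschitz there, and differentiation gives
$$H_\tau'(p)=R_\tau'(p)/(b-p)\qquad\text{almost everywhere.} \tag{7}$$
This proves the first two claims. For $\tau<p^*$, the right derivative of $\ln R_\tau$ at $p^*$ is
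$$\frac1{p^*-\tau}-\frac{2-\sigma}{b-p^*}.$$
It vanishes at $\tau=t_\circ$ and is positive for $t_\circ<\tau<p^*$. For $\tau\ge p^*$ the last claim is immediate. ∎

**Lemma 3 (Upper bound).** *For every metric $X$ and every $\tau\in(\underline C,\bar p)$,*
$$\mathbb E(\rho(X)-C)^+\le V(\tau)+\max H_\tau+\operatorname{osc}_{(\tau,\infty)}(X)\max A_\tau-\mathbb E\big(\tau-\max\{C,\rho(X)\}\big)^+ .$$

*Proof.* We may assume that the oscillation is finite. Fix $x$ and put $p=\rho(x)$. Write $F_x$, $V_x$ and $\mathbb E_x$ for the conditional versions of $F$, $V$ and $\mathbb E$. We claim that
$$V_x(p)\le V_x(\tau)+\underline r_x\max H_\tau+(\bar r_x-\underline r_x)\max A_\tau-\mathbb E_x(\tau-\max\{C,p\})^+. \tag{8}$$
Both maxima are positive. If $p\le\tau$, then $V_x(p)=V_x(\tau)-\mathbb E_x(\tau-\max\{C,p\})^+$, which gives (8).

Let $p>\tau$, so that the last term of (8) vanishes. If the optimal conditional profit is zero, there is no conditional mass below $b$ and $V_x(p)=0$, so (8) holds. Otherwise $p\le\bar p$ and $p<b$. Comparing $p$ with $p-\delta>\tau$ gives
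$$\delta F_x(p-\delta)\le\big(F_x(p)-F_x(p-\delta)\big)(b-p)\le\bar r_x\big(F(p)-F(p-\delta)\big)(b-p).$$
Since $\bar r_x<\infty$, $F_x$ is continuous at $p$. Dividing by $\delta$ and letting $\delta\downarrow0$ yields $F_x(p)\le\bar r_xf(p)(b-p)$. Therefore
$$\begin{aligned}V_x(p)-V_x(\tau)&=(p-\tau)F_x(p)-\int_{(\tau,p]}(c-\tau)\,dF_x(c)\\&\le\bar r_xA_\tau(p)-\underline r_x\int_\tau^p(c-\tau)f(c)\,dc\\&=\underline r_xH_\tau(p)+(\bar r_x-\underline r_x)A_\tau(p).\end{aligned}$$
This proves (8). Fixing one interval $J$ in Definition 1 shows that $\mathbb E\underline r_X\le1\le\mathbb E\bar r_X$. Taking expectations in (8) finishes the proof. ∎

**Lemma 4 (Two-sided bound with remainders).** *Every metric $X$ satisfies*
$$\Delta(X)\le W\operatorname{osc}_{(t_\circ,\infty)}(X)-\mathbb E\big(t_\circ-\max\{C,\rho(X)\}\big)^+, \tag{9}$$
$$\Delta(X)\ge-W\operatorname{osc}_{(0,p^*)}(X)+\mathbb E\big(\rho(X)-\max\{C,p^*\}\big)^+. \tag{10}$$

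*Proof.* By Lemma 2 and (6), $V(t_\circ)+\max H_{t_\circ}=V(p^*)$. So (9) follows from Lemma 3 once we show that $A_{t_\circ}\le W$. Use normalized units, where $W=1+V(0)$ and $0<-t_\circ<1$.

For $p\le0$, we have $A_{t_\circ}(p)\le R_{t_\circ}(p)\le R_{t_\circ}(0)<1$. For $p\ge0$, we have $A_{t_\circ}(p)\le(1-p^2)e^{\sigma p}$, which is at most $1$ if $\sigma\le0$. If $\sigma>0$, it is at most $e^{p-p^2}\le e^{1/4}<3/2$. In that case $f\le1$ to the left of $0$, so $F(c)\ge1+c$ there and $W\ge3/2$. This proves (9).

For (10), return to the original units, take $S=(0,p^*)$, and assume finite oscillation. With $p=\rho(x)$, we claim that
$$V_x(p)\ge\underline r_xV(p^*)-(\bar r_x-\underline r_x)\Pi(p^*)+\mathbb E_x(p-\max\{C,p^*\})^+. \tag{11}$$
If $p\ge p^*$, this follows from $V_x(p)=V_x(p^*)+\mathbb E_x(p-\max\{C,p^*\})^+$ and $V_x(p^*)\ge\underline r_xV(p^*)$. If $p<p^*$ and $\underline r_x=0$, it is trivial.

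In the remaining case the optimal profit is positive, so $\underline C<p<p^*$. Comparing $p$ with $p+\delta$ and letting $\delta\downarrow0$ gives
$$\underline r_xf(p)(b-p)\le F_x(p)\le\bar r_xF(p).$$
Since $m(p)\le b-p^*$, we obtain $\underline r_x(p^*-p)\le(\bar r_x-\underline r_x)(b-p^*)$. Combining this with
$$V_x(p)\ge\underline r_xV(p)\ge\underline r_x\big(V(p^*)-F(p^*)(p^*-p)\big)$$
proves (11). Take expectations and use $\mathbb E\underline r_X\ge1-\operatorname{osc}_{(0,p^*)}(X)$. ∎

The next lemma concerns the randomized response used by WJLM. It does not require log-concavity.

**Lemma 5.** *Suppose that $p^*$ is the unique maximizer of $\Pi$ and that $C$ has a density that is continuous near $p^*$. Fix $t<p^*$ with $F(t)>0$, and fix $\tau<p^*$. Let $Y$ equal $X^t$ with probability $\varepsilon$, and an independent copy of $X^t$ otherwise. For small $\varepsilon>0$, both prices $\rho(y)$ differ from $p^*$. They tend to $p^*$ as $\varepsilon\downarrow0$, and for small $\varepsilon$*
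$$\Delta(Y)=\sum_y\mathbb P(Y=y\mid C>t)\,\big(H_\tau(\rho(y))-H_\tau(p^*)\big).$$

*Proof.* Both conditional distribution functions converge uniformly to $F$, so both prices converge to $p^*$. Let $r_y=\mathbb P(Y=y\mid C>t)$ and $s_y=\mathbb P(Y=y\mid C\le t)$. For small $\varepsilon$, the price $p=\rho(y)$ exceeds $t$ and satisfies the first-order condition
$$r_yf(p)(b-p)=\mathbb P(Y=y,\,C\le p)=r_yF(p)+(s_y-r_y)F(t).$$
Since $s_y\ne r_y$, we have $p\ne p^*$. Writing $p-C=(p-\tau)+(\tau-C)$ gives
$$\mathbb E\big[(p-C)^+;\,Y=y\big]=r_y\big(H_\tau(p)+V(\tau)\big)+(s_y-r_y)\int_0^t(\tau-c)f(c)\,dc .$$
Sum over $y$. The last terms cancel. Identity (6), which uses only the first-order condition at $p^*$, then gives the formula. ∎

**Proof of Theorem 1.** Lemma 4 gives the two bounds, and these give the "if" parts of (a) and (b).

For $t<p^*$, apply Lemma 5 with $\tau=t_\circ$. By Lemma 2, $p^*$ is the unique maximizer of $H_{t_\circ}$, so $\Delta(Y)<0$ for small $\varepsilon>0$. This proves "only if" in (b). The "only if" part of (a) follows from Theorem 4(a), whose proof in Appendix C uses only Appendix A, (5), (6) and Lemmas 2 and 3. ∎

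**Proof of Corollary 1.** First let $t\to-\infty$ and $q(c)=\mathbb P(\xi\le t-c)$. Then $q$ is decreasing, and $q(c')=o(q(c))$ for fixed $c<c'$. Given $Z^t=1$, the cost therefore converges in probability to $\underline C$, and so $\rho(1)\to\underline C$. The remainder in (9) is at least $(t_\circ-\underline C-o(1))\,\mathbb P(Z^t=1)$. The oscillation is at most $2q(t_\circ)=o(\mathbb P(Z^t=1))$. Hence $\Delta(Z^t)<0$ eventually.

Now let $t\to\infty$ and $q(c)=\mathbb P(\xi>t-c)$. Then $q$ is increasing, and $q(c)=o(q(c'))$ for fixed $c<c'$. Fix $p^*<c_1<\dots<c_5<\bar p$. On the event $Z^t=0$, any price at most $c_3$ earns at most $bq(c_3)$. The price $c_5$ earns at least $q(c_4)(F(c_5)-F(c_4))(b-c_5)$. So $\rho(0)>c_3$ eventually. The remainder in (10) is then at least $(c_3-c_2)q(c_1)(F(c_2)-F(c_1))$, while the oscillation is at most $2q(p^*)=o(q(c_1))$. Hence $\Delta(Z^t)>0$ eventually. ∎

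### B.2 Proofs of Theorems 2 and 3

We compare $f$, in normalized units, with the exponential $e^{\sigma c}$. For a parameter $\sigma\in[0,1]$, define
$$F_\sigma(c)=1+\int_0^ce^{\sigma s}ds,\qquad N(c)=2-\sigma(1-c),$$
$$U_\sigma(p)=F_\sigma(p)-(1-p)e^{\sigma p}=\int_0^pe^{\sigma c}N(c)\,dc .$$
On $[0,1]$, $U_\sigma$ increases strictly from $0$ to a value above $1$. For $u\in(0,1)$ and $w=1-u$, put
$$p_\sigma=U_\sigma^{-1}(u),\qquad d_\sigma=\int_0^w\frac{dv}{1-\sigma v},\qquad D_\sigma(u)=\int_0^{p_\sigma}(F_\sigma(c)-u)\,dc-u\,d_\sigma .$$
Since $\int_0^{d_\sigma}e^{-\sigma s}ds=w$, the quantity $D_\sigma(u)$ is formula (3) for the density $e^{\sigma c}$, at the threshold with $F(t)=u$.

**Lemma 6 (Exponential densities).** *If $0\le\sigma<1$ and $0<u\le\kappa$, then $D_\sigma(u)<0$. If $\kappa<u<1$, then $D_1(u)>0$.*

*Proof.* *Step 1: $D_\sigma$ is strictly convex for each $\sigma\in[0,1]$.* Write $p=p_\sigma$, $N=N(p)$ and $\beta=1-\sigma w$. The equation $U_\sigma(p)=u$ gives
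$$F_\sigma(p)-u=(1-p)e^{\sigma p},\qquad\beta=(N-1)e^{\sigma p},\qquad\partial_up=e^{-\sigma p}/N .$$
Hence $D_\sigma'(u)=(1-p)/N-p-d_\sigma+u/\beta$, and
$$D_\sigma''(u)=\frac1\beta+\frac{1-\sigma}{\beta^2}-\frac{e^{-\sigma p}(N^2+2)}{N^3}\ \ge\ \frac{N^3-(N-1)(N^2+2)}{\beta N^3}=\frac{(N-1)^2+1}{\beta N^3}>0 .$$
Also, $D_\sigma(u)\to0$ as $u\downarrow0$.

*Step 2: the case $\sigma=1$.* Here $u=pe^p$ and $d_1=-\ln u$, so $D_1(u)=e^p(1-e^{-p}+p\ln p)$. Thus $D_1(\kappa)=0$, and Step 1 gives the second claim.

*Step 3: $D_\sigma(\kappa)$ is strictly increasing in $\sigma$.* Fix $u=\kappa$. The equation for $p=p_\sigma$ can be written
$$p+we^{-\sigma p}+\int_0^pe^{-\sigma s}ds=1 .$$
The derivative of the left side in $p$ is $1+\beta e^{-\sigma p}=N$. Therefore
$$\partial_\sigma p=\frac1N\Big(wpe^{-\sigma p}+\int_0^pse^{-\sigma s}ds\Big)\ge\frac12e^{-\sigma p}\,p\Big(w+\frac p2\Big).$$
So $p$ increases from $\kappa/2$ to $\omega$ as $\sigma$ goes from $0$ to $1$, and $0.345<p<1/2$. Using $\partial_\sigma F_\sigma(c)\ge c^2/2$ and $\sigma\le1$,
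$$\begin{aligned}\partial_\sigma D_\sigma(\kappa)&=(1-p)e^{\sigma p}\,\partial_\sigma p+\int_0^p\partial_\sigma F_\sigma(c)\,dc-\kappa\int_0^w\frac{v\,dv}{(1-\sigma v)^2}\\&\ge\frac12p(1-p)\Big(w+\frac p2\Big)+\frac{p^3}6-(1-\kappa+\kappa\ln\kappa).\end{aligned}$$
Since $w>0.3$, the first term exceeds $0.053$. The second exceeds $0.006$. The function $1-u+u\ln u$ is decreasing on $(0,1)$ and is below $0.055$ at $u=0.69$. So the derivative is positive.

Steps 2 and 3 give $D_\sigma(\kappa)<0$ for $\sigma<1$. Step 1 extends this to all of $(0,\kappa]$. ∎

The next lemma yields both the sharp constant and the single crossing.

**Lemma 7.** *Suppose $\underline C<t<p^*$ and $\Delta(t)\ge0$. Then $F(t)>\kappa F(p^*)$ and $P(F(t))<t+m(t)$.*

*Proof.* Use normalized units. Put $u=F(t)$, $w=1-u$, $d=-t$, $p=P(u)$ and $\beta=1-\sigma w>0$. Since $w\le\int_0^de^{-\sigma s}ds$, and $f'\ge\sigma f$ almost everywhere on $(t,0)$, we have
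$$d\ge\int_0^w\frac{dv}{1-\sigma v},\qquad f(t)\le\beta . \tag{12}$$
By (1), and because $f(c)e^{-\sigma c}$ is nonincreasing for $c\ge0$,
$$1-p\ \ge\ \frac w{f(p)}+\int_0^p\frac{f(p-s)}{f(p)}\,ds\ \ge\ we^{-\sigma p}+\int_0^pe^{-\sigma s}ds . \tag{13}$$
By (12), it suffices to prove that $u>\kappa$ and $p+d<u/\beta$.

*Case 1: $\sigma\le0$.* Here $\beta\ge1$. Inequality (13) gives $1-p\ge w(1-\sigma p)+p$, so $p\le u/(1+\beta)$. Jensen's inequality in (12) gives $d\ge2w/(1+\beta)$. Since $F(c)\le1+c$ for $c\ge0$, the hypothesis and (3) give $ud\le wp+p^2/2$. Thus
$$d\le\frac w{1+\beta}+\frac u{2(1+\beta)^2}\le\frac d2+\frac u{2(1+\beta)^2},$$
so $d\le u/(1+\beta)^2$. It follows that $2w\le u/(1+\beta)\le u/2$, and so $u\ge4/5>\kappa$. It also follows that
$$p+d\le\frac{u(2+\beta)}{(1+\beta)^2}<\frac u\beta .$$

*Case 2: $0<\sigma<1$.* Multiplying (13) by $e^{\sigma p}$ gives $U_\sigma(p)\le u$, so $p\le p_\sigma$. We also have $F\le F_\sigma$ on $[0,1]$ and $d\ge d_\sigma$. By (3), $0\le\Delta(t)\le D_\sigma(u)$, and Lemma 6 gives $u>\kappa>2/3$.

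Put $a=1-\sigma\in(0,1)$ and $k=w/u<1/2$. Then $\beta/u=1+ak$ and $N(c)=1+a+(1-a)c$. From $u\ge U_\sigma(p)\ge(1+a)p$ we get
$$p\le\frac1{(1+a)(1+k)} . \tag{14}$$
For $c\in[0,p]$,
$$e^{-\sigma c}F_\sigma(c)=1+a\int_0^ce^{-\sigma s}ds\le1+ac,$$
$$N(c)-(1+ak)(1+ac)=a(1-k)-c\,(2a+a^2k-1). \tag{15}$$
The right side of (15) is positive by (14), because
$$2a+a^2k-1\ \le\ 2a+\tfrac12a^2-1\ \le\ \tfrac34a(1+a)\ <\ a(1+a)(1-k^2).$$
The middle inequality is equivalent to $(1-a)(4-a)\ge0$. Hence $F_\sigma(c)<(u/\beta)\,e^{\sigma c}N(c)$ on $[0,p]$. Using $\Delta(t)\ge0$ once more,
$$u(p+d)\le\int_0^pF(c)\,dc\le\int_0^pF_\sigma(c)\,dc<\frac u\beta\,U_\sigma(p)\le\frac{u^2}\beta .$$
So $p+d<u/\beta$. ∎

**Proof of Theorem 2.** By (2), $\Delta$ is continuous on $(\underline C,\bar p)$ and positive on $[p^*,\bar p)$. By Lemma 7, it is negative when $0<F(t)\le\kappa F(p^*)$. So it has a smallest zero $t^*$ in $(\underline C,p^*)$, and is negative on $(\underline C,t^*)$.

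Fix $p=P(F(t^*))$. Since $P$ is nondecreasing, (3) shows that for $t\in[t^*,p^*]$,
$$\Delta(t)\ge L(t):=\int_{p^*}^pF(c)\,dc-F(t)(p-t).$$
We have $L(t^*)=0$ and $L'(t)=f(t)\,(t+m(t)-p)$. This derivative is positive, by Lemma 7 at $t^*$ and the monotonicity of $m$. Hence $\Delta>0$ on $(t^*,p^*]$.

Finally, (2), (5), (6) and Lemma 2 give
$$\Delta(t_\circ)\le H_{t_\circ}\big(P(F(t_\circ))\big)-H_{t_\circ}(p^*)<0,$$
so $t_\circ<t^*$. ∎

**Proof of Theorem 3.** The inequalities follow from (4), Lemma 7 and $t^*<p^*$.

For the lower constants, take $f(c)\propto e^c$ on $[0,b]$ and let $b\to\infty$. The normalized density is $e^{\sigma c}$ on its support, with $\sigma=1-e^{-p^*}\to1$. So $F(t_\circ)/F(p^*)=1-h(\sigma)\to1/e$. For fixed $u\in(\kappa,1)$, the threshold with $F(t)=uF(p^*)$ has normalized gain $D_\sigma(u)\to D_1(u)>0$. By Theorem 2, $F(t^*)/F(p^*)\to\kappa$.

For the upper constant, take $C$ uniform on $[0,1]$ and let $b\uparrow2$. Then $p^*\to1$, and (3) gives $\Delta(t)\to-t(1-t)$ for each $t\in(0,1)$. So $t^*\to1$. ∎

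## C Proofs from Section 5

**Proof of Theorem 4.** For any $t\in(t_\circ,\bar p)$, put $u=F(t)$, $\hat p=\hat p(t)$ and $\hat z=F(\hat p)-f(\hat p)(b-\hat p)$. Since $R_t(\hat p)>0$, we have $f(\hat p)>0$ and $\hat p<b$.

*Step 1: $0<\hat z<u$ and $P(\hat z)=\hat p$.* Lemma 2 gives $\hat p>p^*$, so $m(\hat p)>b-\hat p$ and $\hat z>0$. Because $\ln R_t$ increases on $(t,\hat p)$ and $\ln f$ is concave,
$$(\ln f)'\ge\ell:=\frac2{b-\hat p}-\frac1{\hat p-t}\qquad\text{almost everywhere on }(t,\hat p).$$
Put $s=\ell(b-\hat p)<2$, so that $\hat p-t=(b-\hat p)/(2-s)$. By Lemma 1,
$$F(\hat p)-u\le f(\hat p)\int_0^{\hat p-t}e^{-\ell y}dy=f(\hat p)(b-\hat p)\,h(s)<f(\hat p)(b-\hat p).$$
Thus $\hat z<u$. The pair $(\hat z,\hat p)$ gives equality in (1), so $P(\hat z)=\hat p$ and $K_t(\hat z)=H_t(\hat p)$.

*Step 2: $K_t(z)>K_t(u)$ for $z\in[\hat z,u)$.* If $P(z)=P(u)$, this is immediate from the definition of $K_t$. Otherwise $\hat p\le P(z)<P(u)\le\bar C$. Then (5) and Lemma 2 give
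$$K_t(z)=H_t(P(z))>H_t(P(u))\ge K_t(u).$$

*Step 3: prices under $Y^{t,\alpha}$.* Let $\alpha\in(0,1)$ and $z=\alpha u$. Flagged tasks are priced at $\min\{t,p^*\}$. The profit from unflagged tasks is $(1-\alpha)\Pi(p)$ for $p\le t$, and $(F(p)-z)(b-p)$ for $p\ge t$.

If $t\le p^*$, the first expression is nondecreasing and $P(z)>t$, so the unique optimal price is $P(z)$. If $t>p^*$, the same conclusion holds for $\alpha$ near $1$. Indeed, as $\alpha\uparrow1$ the first expression tends uniformly to zero, while $P(z)\to P(u)>t$ and the profit at $P(z)$ stays bounded away from zero.

In both cases $P(z)\ne p^*$, so the principal does strictly better than by offering $p^*$ for all tasks.

*Step 4: the case $t\le p^*$.* By Step 3, the agent's utility is $V(t)+K_t(z)$. At $\alpha=\hat\alpha=\hat z/u$ it equals $V(t)+\max H_t$. By Lemma 3, no metric that is flat above $t$ does better, which proves (b). By (6), the gain is $H_t(\hat p)-H_t(p^*)>0$. By Step 2 and (2), it exceeds $\Delta(t)$. This proves (a) in this case.

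*Step 5: the case $t>p^*$.* Take $\alpha$ near $1$. An unflagged task with $C\le t$ gives the agent
$$P(z)-C\ge(p^*-C)^++P(z)-t,$$
and such tasks have mass $u-z$. Therefore
$$\Delta(Y^{t,\alpha})\ge(u-z)(P(z)-t)+\int_t^{P(z)}(F(c)-u)\,dc=K_t(z).$$
By Step 2 and (2), $K_t(z)>K_t(u)=\Delta(t)>0$. ∎

## D Proofs from Section 4.3

**Proof of Proposition 1.** (a) The profit from tasks with $C\le t$ is $F(\min\{p,t\})(b-p)$. This is at most $\Pi(p)$ on $[0,b]$, with equality at $p^*$. So their price stays at $p^*$. The other tasks allow a positive profit, so a positive mass of them is completed. Since $F$ is continuous, the agent gains strictly.

(b) Normalize so that $p^*=0$, $b=1$ and $F(0)=1$. Optimality of $p^*$ gives $F'_+(0)\le1$ and $u:=F(t)<1$. The price for tasks with $C\le t$ is at most $t$. Let $p$ be the price for the others.

Suppose $p>0$, and let $s\in[0,1]$ be the left derivative of $F$ at $p$. Optimality gives $F(p)-u\le s(1-p)$, and concavity gives $F(p)\ge1+sp$. So $0<1-u\le s(1-2p)\le1-2p$. Thus $p\le u/2$ whatever the sign of $p$. It follows that
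$$\Delta(t)\le\int_0^{u/2}(1+c-u)\,dc+ut=u\Big(\frac12-\frac{3u}8+t\Big). \tag{16}$$
This is less than $u(1/2+t)$, which is the claimed bound in normalized units. ∎

Equality holds in (16) when $F/f$ is increasing and $F(c)=1+c$ on $[0,1/2]$. For example, in the original units take a positive continuous density that decreases on $[0,p^*]$ and is constant on $[p^*,b]$, where $b=p^*+m(p^*)$. Every $\eta\in(0,1)$ arises this way. In normalized units the lowest cost is $-\eta$, so $\Delta(t)/u\to1/2-\eta$ as $u\downarrow0$. For $\eta<1/2$, the agent therefore reveals all sufficiently low thresholds.

**Proof of Proposition 2.** (a) Work in normalized units, with $\bar C=1/2$ and $F(c)=1+c$ on $[0,1/2]$. To the left of $0$, define $F$ by
$$F(-d(u))=u,\qquad d(u)=\int_u^1\frac{\mu(v)}v\,dv .$$
Here $\mu$ is a continuous increasing bijection of $[0,1]$ that is linear near $0$. Then $F/f=\mu(F)$ to the left of $0$, and the density is positive at the lowest cost. After translating that cost to zero, $\eta=d(0)$. So the WJLM hypotheses hold if $d(0)\ge1$.

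Set $\mu(v)=3v/8$ on $[1/4,1/2]$. Extend $\mu$ to $[1/2,1]$ so that $d(1/2)=5/16$. This is possible because $\frac3{16}\ln2<\frac5{16}<\ln2$. Extend it to $[0,1/4]$ so that $d(0)\ge1$. This is possible because $\int_0^{1/4}dv/v$ diverges.

Now $d(u)=1/2-3u/8$ on $[1/4,1/2]$, so equality in (16) gives $\Delta=0$ there. Replace $d$ by $d+\delta\phi$, where $\phi$ is smooth with compact support in $(1/4,1/2)$. For small $\delta>0$, the function $\mu(u)=-ud'(u)$ remains strictly increasing, so the hypotheses still hold. On $[1/4,1/2]$ we then have $\Delta=-\delta u\phi(u)$, which can change sign as often as we like.

(b) Choose a smooth bounded $g:\mathbb R\to\mathbb R$ that vanishes far enough to the left and satisfies
$$\int_{-\infty}^0g=0,\quad g'\le1,\quad g'\le0\text{ on }[0,\infty),\quad g(0)=0,\quad g'(0)=-1,\quad g''(0)>0 .$$
Let $b=3/2$ and $f(c)\propto1+\delta g\big((c-\tfrac34)/\delta\big)$ on $[0,1]$, with $\delta>0$ small.

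Below $3/4$ we have $Ff'/f^2\le3/4+o(1)$ as $\delta\downarrow0$, and above $3/4$ we have $f'\le0$. So $F/f$ is strictly increasing. Also $m(3/4)=3/4$, so $p^*=3/4$ and $\eta=1$. The remaining WJLM hypotheses hold because $f\to1$ uniformly.

Here $\sigma=-3/4$, so $t_\circ$ does not depend on $\delta$. At $p^*$, the function $\ln R_{t_\circ}$ has first derivative zero and second derivative $g''(0)/\delta-O(1)$, which is positive for small $\delta$. Identity (7) holds for any smooth density, so $p^*$ is a strict local minimum of $H_{t_\circ}$. For every $t\in(0,p^*)$, Lemma 5 now gives $\Delta(Y)>0$ for all sufficiently small $\varepsilon>0$. ∎
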